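# Existence of exact penalties and error bounds in DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Every compact subset of $\mathbb R^n$ can be described by an inequality for a DC function, that is, a difference of two finite convex functions on $\mathbb R^n$. We determine which compact sets have such a description with a Lipschitz error bound or, equivalently, have a DC penalty that is exact for all DC objectives. The necessary and sufficient condition is that, for each direction, the points having a proximal normal near that direction lie on finitely many DC graphs in that direction. When it holds, the penalty can be chosen within a factor $1+\varepsilon$ of the distance function, and so that large penalty parameters produce no infeasible local minimizers. In the plane, the condition holds exactly when the distance function is DC. Polytopes are the only compact convex sets on which every feasible reverse convex constraint can be rewritten with a DC error bound. By contrast, every compact set has a DC penalty that is exact for all Lipschitz semiconcave objectives.

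**Keywords** DC programming · Exact penalty · Error bound · Proximal normal · Reverse convex constraint · Reformulation

**Mathematics Subject Classification** 90C26 · 49J52 · 26B25

## 1 Introduction

Let $C\subset\mathbb R^n$ be compact and convex, and consider the program
$$\alpha=\min\{f(x):x\in S\},\qquad S=\{x\in C:\varphi(x)\le0\}\ne\emptyset,\tag{P}$$
where $f$ and $\varphi$ are DC. In this paper a *DC function* is a difference of two convex functions that are finite on the whole space. Finitely many DC equations and inequalities can be merged into one inequality by taking a maximum. We write $\|\cdot\|$ for the Euclidean norm and $d(x):=d(x,S)$.

A *DC penalty* for $S$ on $C$ is a DC function $p$ that vanishes on $S$ and is positive on $C\setminus S$, such as $\varphi^+=\max(\varphi,0)$. It defines the programs
$$\min\{f(x)+\tau p(x):x\in C\}.\tag{P$_\tau$}$$
The penalty is *exact for $f$* if, for all large $\tau$, (P) and (P$_\tau$) have the same value and the same solutions. The usual way to obtain exactness is an error bound $d\le\tau\varphi^+$ on $C$; see [3–5].

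Le Thi, Pham Dinh and Ngai [9] proved such bounds for several classes of DC constraints, notably for differentiable concave $\varphi$ when $C$ is a polytope. They continued this study in [8]. For subanalytic data, a fractional power of the residual is exact [10], but such a power need not be DC.

These results concern a given function $\varphi$, and a failure of the error bound may be an accident of that choice. Let $C$ be the unit disc centred at $(1,0)$ and let $\varphi(x)=4x_1-\|x\|^2$. Then $S=\{0\}$ and $\varphi=d^2$ on the boundary of $C$, so there is no error bound. (Internally tangent balls must therefore be excluded from [9, Proposition 2].) Yet the equivalent constraint $\|x\|\le0$ has one. Since DC programming relies on reformulation, it is natural to ask:

*Which feasible sets have some DC description with an error bound, and which have some DC penalty that is exact for every DC objective?*

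Having a DC description is no restriction, because $d^2$ is always DC [1]. The function $d$ itself need not be DC.

The closest earlier work is in geometry. Pokorný and Zajíček [13–15] studied sets with a DC distance function. Pokorný and Rataj [11] introduced WDC sets, which are sublevel sets of DC functions at weakly regular values. Compact sets of either kind have a DC error bound, in the second case by the standard subdifferential criterion [2]. Their boundaries can be covered by finitely many DC hypersurfaces ([13, Proposition 4.7], [12, Proposition 6.1]), but this condition is not sufficient. Both classes have been characterized in the plane [12, 15]. To our knowledge, the question above has not been considered.

We answer it for compact sets in every dimension. Its two parts have the same answer, which involves only the proximal normals of $S$ (Theorems 2 and 7). The main step is sufficiency, where a penalty has to be built from covering hypersurfaces that may also pass through the complement of $S$.

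Section 2 treats semiconcave objectives, for which no condition on $S$ is needed. Section 3 proves the characterization, improves the resulting error bound, and gives consequences for local solutions, reverse convex constraints and planar sets. Section 4 returns to exact penalty.

## 2 Exact penalty without error bounds

In [9, Section 2], concavity of the objective replaces an error bound for a concave constraint on a polytope. If the penalty may be chosen freely, the same is possible for every feasible set. The construction uses the convex envelope of $\|\cdot\|^2$ over $S$, familiar from Delaunay triangulations.

**Theorem 1** *Let $S$ be any nonempty compact subset of $C$. There is a DC penalty $p$ for $S$ on $C$ with the following property. If $f$ is $L$-Lipschitz on $C$ and $f-\kappa\|\cdot\|^2$ is concave on $C$ for some $\kappa\ge0$, then* (P) *and* (P$_\tau$) *have the same value and solutions for every $\tau>\max\{\kappa,L\}$.*

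*Proof* Let $R=\max_C\|x\|$ and define
$$g(x)=\inf\Big\{\sum_i\lambda_i\|y_i\|^2+(2R+1)\|x-z\|\Big\},$$
where the infimum is over all finite convex combinations $z=\sum_i\lambda_iy_i$ of points of $S$. The function $g$ is finite and convex. Put $p=g-\|\cdot\|^2$.

For such a combination let $V=\sum_i\lambda_i\|y_i-z\|^2=\sum_i\lambda_i\|y_i\|^2-\|z\|^2$. For $x\in C$ we have $\|z\|^2-\|x\|^2\ge-2R\|x-z\|$, and hence
$$p(x)\ge\inf\{V+\|x-z\|\}.\tag{1}$$
Since $V\ge d(z)^2$, the right side is at least $\min\{d(x)^2/4,\,d(x)/2\}$. Also $p\le0$ on $S$, by the trivial combination. So $p$ is a DC penalty.

The hypotheses on $f$ give
$$f(x)\ge f(z)-L\|x-z\|\ge\sum_i\lambda_if(y_i)-\kappa V-L\|x-z\|.$$
By (1), $f\ge\alpha-\max\{\kappa,L\}\,p$ on $C$. Thus $f+\tau p>\alpha$ on $C\setminus S$ when $\tau>\max\{\kappa,L\}$. □

Theorem 1 covers every DC objective whose first component has a Lipschitz gradient. Theorem 7 will show that it cannot be extended to all objectives with continuously differentiable components.

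## 3 Error bounds for DC descriptions of a set

From now on $S$ is a nonempty compact set. We use three known facts.

**(F1)** Linear combinations, products, finite maxima and minima, and compositions of DC functions and mappings are DC [7]. DC functions are locally Lipschitz and have directional derivatives.

**(F2)** A continuous function on $\mathbb R^n$ that agrees at each point with one of finitely many given DC functions is DC. This is the mixing lemma [18, Lemma 4.8].

**(F3)** If a convex function $g$ is $L$-Lipschitz on a compact convex set $C$, then $x\mapsto\min_{z\in C}\{g(z)+L\|x-z\|\}$ is an $L$-Lipschitz convex extension of $g|_C$ to $\mathbb R^n$.

We say that $S$ *has a DC error bound* if there are a compact convex set $C$, a DC function $\varphi$ and $\tau>0$ such that
$$S=\{x\in C:\varphi(x)\le0\},\qquad d(x)\le\tau\varphi^+(x)\quad\text{for all }x\in C.$$
A *residual* of $S$ is a function $p=g-h$, with $g,h$ convex and Lipschitz on $\mathbb R^n$, such that $p=0$ on $S$ and $p\ge d$ on $\mathbb R^n$.

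**Lemma 1** *The set $S$ has a DC error bound if and only if it has a residual. In particular, any compact convex set containing $S$ may then serve as $C$.*

*Proof* A residual gives an error bound on every such $C$. Conversely, use (F3) to write $\tau\varphi^+=g-h$ on $C$, with $g,h$ convex and $L$-Lipschitz on $\mathbb R^n$. Put $p=g+(2L+1)d(\cdot,C)-h$. If $x'$ is the projection of $x$ on $C$, then $p(x)\ge d(x')+\|x-x'\|\ge d(x)$. Clearly $p=0$ on $S$. □

**Remark 1** It matters that the convex components extend beyond $C$. If $S$ is any nonempty closed subset of the unit sphere, then $\min_{y\in S}(2-2\langle x,y\rangle)^{1/2}$ is concave on the unit ball, vanishes on $S$ and majorizes $d$ there. It is not Lipschitz, and such functions are not considered here.

### 3.1 Sets that have a DC error bound

For $y\in S$, the set of unit proximal normals is
$$N(y)=\{v:\|v\|=1,\ d(y+rv)=r\text{ for some }r>0\}.$$
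For a unit vector $e$ and $\delta>0$, let
$$S(e,\delta)=\{y\in S:\|v-e\|<\delta\text{ for some }v\in N(y)\}.$$
A *DC graph in the direction $e$* is a set $\{w+\psi(w)e:w\in e^\perp\}$, where $\psi$ is DC on $e^\perp$.

**Theorem 2** *For a nonempty compact set $S\subset\mathbb R^n$, the following are equivalent.*

(a) *$S$ has a DC error bound.*

(b) *There is a convex function $g:\mathbb R^n\to\mathbb R$ such that $N(y)\subset\partial g(y)-\partial g(y)$ for all $y\in S$.*

(c) *For every unit vector $e$ there is $\delta>0$ such that $S(e,\delta)$ is covered by finitely many DC graphs in the direction $e$.*

The graphs in (c) will give finitely many DC functions, one of which is comparable to $d$ at each point. Their minimum may vanish outside $S$ and their maximum may be positive on $S$. Moreover, the right choice among them can change in an uncontrolled way from point to point. The next lemma overcomes this by modifying the functions so that all admissible choices have the same value.

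**Lemma 2** *Let $u:\mathbb R^n\to[0,\infty)$ be continuous and let $\rho_1,\dots,\rho_m$ be DC. Suppose that whenever $u(x)>0$, some index $i$ satisfies $u(x)/2\le\rho_i(x)\le2u(x)$. Then there is a DC function $p$ with $u\le p\le4^mu$.*

*Proof* Let $r_1(x)\le\dots\le r_m(x)$ be the numbers $\rho_i^+(x)$ in increasing order, and let $r_0=0$. These functions are DC by (F2). Put $p_0=0$ and
$$p_k=\sum_{j=1}^k(r_j-4r_{j-1})^+,\qquad1\le k\le m.$$
Then $p_k\le\sum_{j\le k}(r_j-r_{j-1})=r_k$. Since $r_k\le4r_{k-1}+(p_k-p_{k-1})$, induction gives $r_k\le4^{k-1}p_k$. Hence
$$4^{1-m}r_k\le p_k\le r_k,\qquad0\le k\le m.\tag{2}$$

The closed sets
$$A_k=\{x:u(x)/2\le r_k(x)\le2u(x)\},\qquad0\le k\le m,$$
cover $\mathbb R^n$, because $A_0=\{u=0\}$. Suppose that $x\in A_k\cap A_l$ with $k<l$. For $k<j\le l$ we have
$$r_j(x)\le r_l(x)\le2u(x)\le4r_k(x)\le4r_{j-1}(x).$$
Therefore $p_k(x)=p_l(x)$.

So there is a well-defined function $\bar p$ that equals $p_k$ on $A_k$ for each $k$. It is continuous, since the $A_k$ form a finite closed cover, and it is DC by (F2). By (2), $\frac12\,4^{1-m}u\le\bar p\le2u$. Take $p=2\cdot4^{m-1}\bar p$. □

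*Proof of Theorem 2* (a) ⇒ (b). Let $p=g-h$ be a residual, let $v\in N(y)$, and choose $r>0$ with $d(y+rv)=r$. Then
$$p(x)\ge d(x)\ge r-\|x-y-rv\|=\langle v,x-y\rangle+o(\|x-y\|).$$
Fix $\eta\in\partial h(y)$. Since $g(y)=h(y)$,
$$g(x)-g(y)=h(x)-h(y)+p(x)\ge\langle\eta,x-y\rangle+p(x).$$
The inequality $p\ge0$ gives $\eta\in\partial g(y)$. The preceding expansion and the convexity of $g$ give $\eta+v\in\partial g(y)$.

(b) ⇒ (c). We use the classical method for covering the singular points of a convex function; see [16, 19]. Fix $e$ and take $\delta=1$. Let $R=\max_S\|y\|$, and let $L$ bound the subgradients of $g$ on $S$. For each integer $j$, the function
$$m_j(w)=\min_{|t|\le R}\{g(w+te)-jt/4\}$$
is finite and convex on $e^\perp$.

Let $y=w+te\in S(e,1)$ with $w\in e^\perp$. Some $v\in N(y)$ has $\langle v,e\rangle>1/2$. By (b), the interval $\{\langle\xi,e\rangle:\xi\in\partial g(y)\}\subset[-L,L]$ has length greater than $1/2$. It therefore contains $j/4$ and $(j+1)/4$ for some integer $j$ with $|j|\le4L$. The minima defining $m_j(w)$ and $m_{j+1}(w)$ are then both attained at $t$, so
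$$t=4\big(m_j(w)-m_{j+1}(w)\big).$$
Thus $y$ lies on one of finitely many DC graphs in the direction $e$.

(c) ⇒ (a). Fix $e$, and take the number $\delta_e$ and the graphs given by (c). Since $S$ is bounded, (F3) lets us assume that the functions $\psi$ defining these graphs have a common Lipschitz constant $\Lambda_e$ on $e^\perp$. Decrease $\delta_e$ so that $(1+\Lambda_e)\delta_e\le1/2$. To each $\psi$ associate the DC function
$$\rho(w+te)=t-\psi(w),$$
which is $(1+\Lambda_e)$-Lipschitz.

Finitely many of the open balls with centre $e$ and radius $\delta_e$ cover the unit sphere. Let $\rho_1,\dots,\rho_m$ be all the functions associated with their centres.

Let $x\notin S$, let $y$ be a nearest point of $S$ to $x$, and put $v=(x-y)/d(x)\in N(y)$. One of the chosen centres $e$ satisfies $\|v-e\|<\delta_e$. Hence $y$ lies on one of the graphs for $e$, and the associated function satisfies $\rho_i(y+d(x)e)=d(x)$. It follows that
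$$|\rho_i(x)-d(x)|\le(1+\Lambda_e)\|v-e\|\,d(x)\le d(x)/2.$$
Lemma 2 with $u=d$ gives a DC function $p$ with $d\le p\le4^md$. This proves (a). □

**Remark 2** No direction can be omitted from (c). Let $S$ consist of a convergent sequence of distinct points on a line in $\mathbb R^2$, together with its limit. The line is a DC graph in every direction not parallel to it, but (c) fails in the two remaining directions. In particular, covering the boundary of $S$ by finitely many DC hypersurfaces is not enough.

Condition (b) can be read as a multiplier rule. The following corollary needs only the weak, criticality form of the rule. Here $N_C$ is the normal cone of convex analysis.

**Corollary 1** *Let $S=\{x\in C:g_i(x)\le h_i(x),\ i=1,\dots,m\}$, with $g_i,h_i$ finite and convex on $\mathbb R^n$. Suppose there is $c>0$ such that, for all $y\in S$ and $v\in N(y)$,*
$$v\in\sum_i\lambda_i\big(\partial g_i(y)-\partial h_i(y)\big)+N_C(y)$$
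*for some $\lambda_i\in[0,c]$ that vanish on the inactive constraints. Then $S$ has a DC error bound, possibly for a different constraint function.*

*Proof* Put $G_i=\max(g_i,h_i)$. If constraint $i$ is active at $y$, then $\partial G_i(y)$ contains both $\partial g_i(y)$ and $\partial h_i(y)$. The other terms being bounded, the element of $N_C(y)$ has norm at most a constant $c'$ independent of $y$ and $v$. It therefore lies in $c'\partial d(\cdot,C)(y)$. Each set $\partial G_i(y)-\partial G_i(y)$ is convex and contains $0$, and so does $\partial d(\cdot,C)(y)$. Hence (b) holds with $g=c\sum_iG_i+c'd(\cdot,C)$. □

A change of constraint function can be necessary. The inequality $|x|+x^2\le|x|$ on $[-1,1]$ satisfies the hypothesis but has no error bound.

### 3.2 Error bounds close to the distance function

The constant in Lemma 2 is large, but the resulting function can always be improved. The second assertion below is the descent condition of [9, Proposition 1]. That sufficient condition for an error bound thus becomes necessary once reformulation is allowed.

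**Theorem 3** *Suppose that $S$ has a DC error bound. For every $\varepsilon>0$ there is a DC function $p_\varepsilon$ such that*

(i) *$d\le p_\varepsilon\le(1+\varepsilon)d$ on $\mathbb R^n$;*

(ii) *for every $x\notin S$ there is $y\in S$ with $p_\varepsilon'(x;y-x)\le-\|y-x\|$.*

*Proof* Let $p$ be a residual with Lipschitz constant $\Lambda\ge1$, so that $d\le p\le\Lambda d$. Fix $\delta\in(0,1/6)$, and put $\eta=\delta^2/(2\Lambda)$ and $\Lambda_1=\Lambda(2+\Lambda)$.

*Step 1: approximation of $d$.* Let $V$ be a finite $\eta'$-net of the closed unit ball, where $\eta'=\eta/(\Lambda(1+\Lambda))$. Define
$$q(x)=\min_{v\in V}\big\{\|v\|p(x)+p(x+p(x)v)\big\}.$$
This function is DC by (F1). It is $\Lambda_1$-Lipschitz and vanishes on $S$, and $q\ge d$ by the triangle inequality.

For $x\notin S$, take a nearest point $y$ and choose $v\in V$ within $\eta'$ of $(y-x)/p(x)$. This gives $q(x)\le d(x)+(1+\Lambda)\eta'p(x)$. Hence
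$$d\le q\le(1+\eta)d.\tag{3}$$

*Step 2: averaging along segments.* Put $r(x)=\delta p(x)/\Lambda$. This function is $\delta$-Lipschitz, and $\delta d/\Lambda\le r\le\delta d$. Let $E$ be a finite $\delta$-net of the unit sphere, and define
$$F_e(x)=\int_0^1q(x+s\,r(x)e)\,ds,\qquad F=\min_{e\in E}F_e.$$
The integrand is DC in $(x,s)$. Integrating its two convex components shows that $F_e$ is DC. So $F$ is DC, and it vanishes on $S$.

Fix $x\notin S$ and write $r=r(x)$. On the ball of centre $x$ and radius $r$ we have $d\le2d(x)$, so (3) gives
$$0\le q-d\le\delta r\quad\text{on this ball}.\tag{4}$$
If $e\in E$ is within $\delta$ of the direction from $x$ to a nearest point, then $d(x+te)\le d(x)-(1-\delta)t$ for $0\le t\le r$. Consequently
$$d(x)-\tfrac r2\le F(x)\le d(x)-\tfrac r2+\tfrac32\delta r.\tag{5}$$
In particular, $(1-\delta)d\le F\le d$.

*Step 3: a descent direction.* Now choose $e\in E$ with $F_e(x)=F(x)$, and put $\omega(t)=d(x+te)-d(x)+t$. The function $\omega$ is nonnegative and $2$-Lipschitz on $[0,r]$, and $\omega(0)=0$. By (4) and (5),
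$$\tfrac14\omega(r)^2\le\int_0^r\omega(t)\,dt\le\tfrac32\delta r^2.$$
With $\gamma=\sqrt{6\delta}$, this gives
$$d(x+re)\le d(x)-(1-\gamma)r.\tag{6}$$

Let $y\in S$ be a nearest point to $x+re$, and put $w=(y-x)/\|y-x\|$. By (6),
$$\|y-x\|-r\langle e,w\rangle\le\|y-x-re\|\le\|y-x\|-(1-\gamma)r.$$
Hence $\|w-e\|\le\sqrt{2\gamma}$.

Keeping the number $r$ fixed, let $A(z)=\int_0^1q(z+sre)\,ds$. Then $A$ is $\Lambda_1$-Lipschitz, $A(x)=F(x)$, and
$$F(z)\le F_e(z)\le A(z)+\Lambda_1\delta\|z-x\|\quad\text{for all }z.$$
By (4) and (6),
$$A'(x;e)=\frac{q(x+re)-q(x)}r\le-1+\gamma+\delta.$$
Therefore $F'(x;w)\le-1+\theta$, where $\theta=\gamma+\delta+\Lambda_1(\delta+\sqrt{2\gamma})$.

The number $\theta\ge\delta$ does not depend on $x$ and tends to $0$ with $\delta$. For small $\delta$, the function $p_\varepsilon=F/(1-\theta)$ satisfies (i) and (ii). □

### 3.3 Local solutions and reverse convex constraints

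Let $M(v)$ be the set of local minimizers of $\langle v,\cdot\rangle$ on $S$. A DC error bound limits the average size of this set. The proof compares Hessian determinants, in the spirit of the Monge–Ampère estimates of [11].

**Theorem 4** *Let $g-h$ be a residual of $S$, with $g$ $L$-Lipschitz. Then the mean of $\#M(v)$ over the unit sphere is at most $L^n$. In particular, $S$ has at most $L^n$ connected components.*

*Proof* Consider the countably many closed balls $Q$ with rational centre and radius that meet $S$. Each concave function $v\mapsto\min_{S\cap Q}\langle v,\cdot\rangle$ is differentiable almost everywhere. Where it is differentiable, its gradient $y_Q(v)$ is the unique minimizer. Thus, for $v$ outside a cone of measure zero, $M(v)$ consists of the points $y_Q(v)$ that are interior to $Q$. For these $v$ all local minimizers are strict, and sums over $M(v)$ of nonnegative Borel functions are measurable in $v$.

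Put $p=g-h$. Take such a $v$ with $\|v\|<1$, and let $y\in M(v)$. If $x$ is near $y$, then so is a nearest point $x'\in S$ to $x$, and
$$p(x)+\langle v,x\rangle\ge\langle v,x'\rangle+(1-\|v\|)d(x).$$
So $y$ is a strict local minimizer of $p+\langle v,\cdot\rangle$ on $\mathbb R^n$.

Mollify $g$ and $h$ to obtain smooth convex functions $g_k,h_k$ with $\|\nabla g_k\|\le L$ and $p_k=g_k-h_k\to p$ uniformly. Put
$$D_k=\{x:\nabla^2p_k(x)\succeq0\},\qquad\nu_k(v)=\#\{x\in D_k:\nabla p_k(x)=-v\}.$$
Every neighbourhood of a strict local minimizer of $p+\langle v,\cdot\rangle$ contains a local minimizer of $p_k+\langle v,\cdot\rangle$ when $k$ is large. Hence $\#M(v)\le\liminf_k\nu_k(v)$.

On $D_k$ we have $0\preceq\nabla^2p_k\preceq\nabla^2g_k$. By convexity, $\nabla g_k$ is injective on the set where $\nabla^2g_k$ is nonsingular. If $B$ is the unit ball, the area formula gives
$$\int_{\mathbb R^n}\nu_k(v)\,dv=\int_{D_k}\det\nabla^2p_k\le\int_{\mathbb R^n}\det\nabla^2g_k\le L^n\operatorname{vol}B.$$
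The first assertion follows from Fatou's lemma, since $M(tv)=M(v)$ for $t>0$.

If $S$ has at least $m$ components, it is a union of $m$ disjoint nonempty compact sets. Each of them contains a point of $M(v)$ for every $v$, so $m\le L^n$. □

For fixed $n$, the order $L^n$ is optimal. The grid $\{1,\dots,m\}^n$ has the residual $\sum_id(x_i,\{1,\dots,m\})$, with first component $\sum_{i,j}|x_i-j|$ and $L=m\sqrt n$. For planar sets with DC distance function, local finiteness of the family of components was proved in [15, Theorem 4.20].

We now show that the polyhedrality assumed in [9, Theorem 4] cannot be avoided by any reformulation.

**Theorem 5** *A nonempty compact convex set $K$ is a polytope if and only if every nonempty set $S=\{x\in K:\varphi(x)\le0\}$, with $\varphi:\mathbb R^n\to\mathbb R$ concave, has a DC error bound.*

*Proof* The error bound on polytopes is in [9, Theorem 4] for differentiable $\varphi$; see also [8]. For completeness we give a direct argument that needs no differentiability.

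We may assume $S\ne K$. Let $\Delta$ be the diameter of $K$. Let $\mu$ be the least positive number among the maxima of $\varphi$ on the faces of $K$, including $K$ itself. We prove $d(x)\le(\Delta/\mu)\varphi^+(x)$ by induction on the dimension of the smallest face $F$ containing $x$.

Suppose $\varphi(x)>0$ and let $c$ maximize $\varphi$ on $F$, so that $\varphi(c)\ge\mu$. The case $x=c$ is clear. Otherwise, move from $x$ directly away from $c$, and stop at the first point $z$ where $\varphi(z)=0$ or the relative boundary of $F$ is reached. Then $x=\lambda c+(1-\lambda)z$ with $0<\lambda<1$. Also $\varphi(z)\ge0$, and the bound holds at $z$. Using a nearest point of $S$ to $z$, we get
$$d(x)\le\lambda\Delta+(1-\lambda)d(z)\le\frac\Delta\mu\big(\lambda\varphi(c)+(1-\lambda)\varphi(z)\big)\le\frac\Delta\mu\varphi(x).$$

Conversely, suppose that $K$ is not a polytope. Let $\sigma$ be its support function, and let $F(v)=\partial\sigma(v)$ be the set of maximizers of $\langle v,\cdot\rangle$ on $K$. We claim that there are vectors $v_j\to v$ and distinct points $y_j$ such that
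$$F(v_j)=\{y_j\},\qquad y_j\notin F(v).\tag{7}$$

Assume not. A point that belongs to $F(v_j)$ for infinitely many $j$ also belongs to the limiting face $F(v)$. So each $v$ has an open neighbourhood in which every singleton $F(w)$ is contained in $F(v)$. Such $w$ are dense, and hence $\sigma$ agrees near $v$ with the support function of $F(v)$. Therefore, for every $v$,
$$F(w)\subset F(v)\quad\text{for all }w\text{ near }v.\tag{8}$$
This is the Diff-Max property of [6], and we check that it forces $K$ to be a polytope.

By Straszewicz's theorem [17, Theorem 18.6], $K=F(0)$ has infinitely many exposed points. Choose a face $F(v)$ of least dimension among those containing infinitely many exposed points $z_j$ of $K$. Each $z_j$ is exposed in $F(v)$ by a unit vector $u_j$ parallel to the affine hull of $F(v)$. We may assume $u_j\to u$.

Fix a small $t>0$. By (8), for every unit vector $u'$, the face $F(v+tu')$ is the set of maximizers of $\langle u',\cdot\rangle$ on $F(v)$. Thus $F(v+tu_j)=\{z_j\}$, and $F(v+tu)$ has smaller dimension than $F(v)$. But (8), applied at $v+tu$, shows that $F(v+tu)$ contains $z_j$ for all large $j$. This contradiction proves (7).

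With the sequences in (7), define
$$\varphi(x)=\inf_j\{\sigma(v_j)-\langle v_j,x\rangle\}.$$
This function is finite and concave, and it is nonnegative on $K$. The corresponding set $S$ contains all the $y_j$ and is contained in $\{y_1,y_2,\dots\}\cup F(v)$. Every accumulation point of $(y_j)$ lies in the closed set $F(v)$, so each $y_j$ is isolated in $S$. By Theorem 4, $S$ has no DC error bound. □

**Remark 3** Auxiliary variables do not help in the last example. By Theorem 4, a set with infinitely many components is not a continuous image of a compact set that has a DC error bound.

Smoothness of the data does not help either. Let $\beta\ge0$ be a compactly supported $C^\infty$ function whose zeros on the unit circle form a Cantor set. For small $t>0$, the function $1-\|x\|^2+t\beta(x)$ is concave and cuts exactly this Cantor set out of the unit disc.

### 3.4 Planar sets

In the plane, Theorem 3(i) also holds with $\varepsilon=0$.

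**Theorem 6** *A nonempty compact set $S\subset\mathbb R^2$ has a DC error bound if and only if $d$ is DC.*

*Proof* If $d$ is DC, take $\varphi=d$. Conversely, let $g-h$ be a residual. Write $v^\perp$ for $v$ rotated by a right angle, and define
$$G(x)=\int_{\|v\|=1}\ \sum_{y\in M(-v)}|\langle v^\perp,x-y\rangle|\,dv,$$
where $dv$ is arc length. By Theorem 4, $G$ is finite and convex. It plays the role of the sum over the vertices of a polygon in the proof of [13, Theorem 3.3].

Fix a line $x(t)=a+te$ with $\|e\|=1$, and put $\phi(t)=d(x(t))$ and $\Gamma(t)=G(x(t))$. We first show that $\Gamma-\phi$ is convex on every interval where $\phi>0$. Let $t_1<t_2$ be points of such an interval at which both functions are differentiable. It suffices to prove
$$\phi'(t_2)-\phi'(t_1)\le\Gamma'(t_2)-\Gamma'(t_1).\tag{9}$$
We may assume that the left side is positive.

Take $s$ with $\phi'(t_1)<s<\phi'(t_2)$, so that $|s|<1$. The function $\phi(t)-st$ attains its minimum on $[t_1,t_2]$ at an interior point $t_0$. Let $y$ be a nearest point of $S$ to $x(t_0)$, and put $v=(x(t_0)-y)/\phi(t_0)$. The function $\|x(t)-y\|-st$ also has a local minimum at $t_0$. Hence $\langle v,e\rangle=s$, and $v$ is not parallel to $e$.

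For $y'\in S$ near $y$, we can therefore write $x(t)-y'=\ell v$ with $t$ near $t_0$ and $\ell>0$. Then
$$\phi(t_0)+s(t-t_0)+\langle v,y-y'\rangle=\ell\ge\phi(t)\ge\phi(t_0)+s(t-t_0).$$
Thus $y\in M(-v)$. The corresponding term $|\langle v^\perp,x(t)-y\rangle|$ has a jump in slope of $2|\langle v^\perp,e\rangle|$ at $t_0\in(t_1,t_2)$.

Let $W$ be the set of unit vectors $v$ for which some term of the sum has such a jump in $(t_1,t_2)$. We have shown that the image of $W$ under $v\mapsto\langle v,e\rangle$ contains $(\phi'(t_1),\phi'(t_2))$. The derivative of this map along the circle has absolute value $|\langle v^\perp,e\rangle|$. All terms of the sum are convex, so
$$\Gamma'(t_2)-\Gamma'(t_1)\ge2\int_W|\langle v^\perp,e\rangle|\,dv\ge2\big(\phi'(t_2)-\phi'(t_1)\big).$$
This proves (9).

Now put $H=G+g-d$. It is continuous, and convex on each segment that misses $S$. Moreover $H\ge G+h$, with equality on $S$.

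Suppose that $H$ is not convex. Then, on some segment and for some affine function $l$, the difference $H-l$ vanishes at both ends and has a positive maximum. Let $x_0$ be the first maximizer along the segment. If $x_0\notin S$, local convexity makes $H-l$ constant near $x_0$, which is impossible. If $x_0\in S$, the convex function $G+h-l$ also attains its maximum on the segment at $x_0$. It is then a positive constant there, contradicting $G+h-l\le H-l=0$ at the ends.

Hence $H$ is convex, and $d=(G+g)-H$ is DC. □

Together, Theorems 2 and 6 give a first-order characterization of the compact planar sets with DC distance function. It complements the structural description in [15]. They also recover, for compact sets, the results of [13, 14] that planar DC graphs and WDC sets have DC distance functions. The proof uses the fact that normal lines in the plane are hyperplanes, and we make no such assertion about $d$ for $n\ge3$.

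## 4 Exact penalty in DC programming via error bounds

It is classical that exactness for all Lipschitz objectives forces an error bound, as one sees by taking $f=-d$. That objective need not be DC. Nevertheless, differentiable DC objectives already force the bound.

**Theorem 7** *Let $S$ be a nonempty compact subset of a compact convex set $C$, and let $p$ be a DC penalty for $S$ on $C$. The following are equivalent.*

(i) *$p$ is exact for every DC objective.*

(ii) *$p$ is exact for every difference of two $C^1$ convex functions on $\mathbb R^n$.*

(iii) *There is $c>0$ with $d\le cp$ on $C$.*

*Consequently, $S$ has a DC penalty that is exact for all DC objectives if and only if it satisfies the equivalent conditions of Theorem 2.*

*Proof* The implication (i) ⇒ (ii) is trivial. The implication (iii) ⇒ (i) is Clarke's argument ([4]; see [9, Proposition 4]): if $f$ is $L$-Lipschitz on $C$, then $f\ge\alpha-Ld\ge\alpha-Lcp$ on $C$.

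Suppose that (iii) fails. Choose $x_j\in C\setminus S$ with $p(x_j)\le4^{-j}r_j$, where $r_j=d(x_j)$. Let $\beta\ge0$ be a $C^\infty$ function supported in the unit ball, with $\beta(0)=1$. For large $\kappa$, both
$$\beta_1=\kappa\sqrt{1+\|\cdot\|^2}\qquad\text{and}\qquad\beta_2=\beta_1+\beta$$
are convex with bounded gradients. The sequences $(x_j)$ and $(r_j)$ are bounded, so the series
$$f_i(x)=\sum_{j\ge1}2^{-j}r_j\,\beta_i\Big(\frac{x-x_j}{r_j}\Big),\qquad i=1,2,$$
converge locally uniformly together with their gradients. They define $C^1$ convex functions.

The objective $f=f_1-f_2$ vanishes on $S$, so $\alpha=0$. For every $\tau>0$ and all large $j$,
$$f(x_j)+\tau p(x_j)\le(-2^{-j}+\tau4^{-j})r_j<0.$$
Thus (ii) fails. The last assertion follows from Lemma 1 and Theorem 2. □

In particular, every compact convex set that is not a polytope carries a feasible reverse convex constraint for which each DC penalty fails to be exact for some DC objective.

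Algorithms for DC programs are usually local, so it also matters whether penalization creates infeasible local solutions. Recall that $x\in C$ is *directionally stationary* for (P$_\tau$) if $(f+\tau p)'(x;z-x)\ge0$ for all $z\in C$.

**Theorem 8** *Suppose that $S\subset C$ satisfies the conditions of Theorem 2, and let $p=p_\varepsilon$ be given by Theorem 3. Let $f$ be DC and $L$-Lipschitz on $C$, and let $\tau>L$. Then every directionally stationary point of* (P$_\tau$) *lies in $S$. Moreover,* (P) *and* (P$_\tau$) *have the same value, the same global minimizers and the same local minimizers.*

*Proof* For $x\in C\setminus S$, Theorem 3(ii) gives $y\in S\subset C$ with
$$(f+\tau p)'(x;y-x)\le(L-\tau)\|y-x\|<0.$$
So all directionally stationary points are feasible. Hence every local or global minimizer of (P$_\tau$) is one of (P).

Conversely, let $x\in C$ and let $x'\in S$ be a nearest point to $x$. Then
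$$f(x)+\tau p(x)\ge f(x')+(\tau-L)d(x).$$
This shows that the values agree and that global minimizers of (P) solve (P$_\tau$). If $x$ is near a local minimizer of (P), then so is $x'$, and the same inequality gives the local assertion. □

## 5 Conclusion

For a compact feasible set, the existence of a DC penalty that is exact for all DC objectives is a first-order property of the set. Its proximal normals must be differences of subgradients of a single convex function or, equivalently, be carried direction by direction by finitely many DC graphs. When this holds, one penalty preserves both global and local solutions for all DC objectives. When it fails, no DC penalty is exact for all of them, although semiconcave objectives can still be penalized exactly. The constructions prove existence, and we have not tried to make the DC decompositions small or efficiently computable.

## References

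1. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Am. Math. Soc. **38**, 218–219 (1973)
2. Azé, D., Corvellec, J.-N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. **10**, 409–425 (2004)
3. Burke, J.V.: An exact penalization viewpoint of constrained optimization. SIAM J. Control Optim. **29**, 968–998 (1991)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions. arXiv:1802.00404
6. Durier, R.: On locally polyhedral convex functions. In: Trends in Mathematical Optimization, pp. 55–66. Birkhäuser, Basel (1988)
7. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
8. Le Thi, H.A., Ngai, H.V., Pham Dinh, T.: Error bounds via exact penalization with applications to concave and quadratic systems. J. Optim. Theory Appl. (2016). doi:10.1007/s10957-016-0967-1
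9. Le Thi, H.A., Pham Dinh, T., Ngai, H.V.: Exact penalty and error bounds in DC programming. J. Glob. Optim. **52**, 509–535 (2012)
10. Luo, Z.Q., Pang, J.S., Ralph, D., Wu, S.-Q.: Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints. Math. Program. **75**, 19–76 (1996)
11. Pokorný, D., Rataj, J.: Normal cycles and curvature measures of sets with d.c. boundary. Adv. Math. **248**, 963–985 (2013)
12. Pokorný, D., Rataj, J., Zajíček, L.: On the structure of WDC sets. Math. Nachr. (2019). arXiv:1703.09520
13. Pokorný, D., Zajíček, L.: On sets in $\mathbb R^d$ with DC distance function. arXiv:1904.12223
14. Pokorný, D., Zajíček, L.: Remarks on WDC sets. arXiv:1905.12709
15. Pokorný, D., Zajíček, L.: A characterization of sets in $\mathbb R^2$ with DC distance function. Czechoslov. Math. J. **72**, 1–38 (2022)
16. Rataj, J., Zajíček, L.: On the structure of sets with positive reach. Math. Nachr. **290**, 1806–1829 (2017)
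17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289** (1989)
19. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslov. Math. J. **29**, 340–348 (1979)
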